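# Hierarchical and Density-based Causal Clustering Below the Regression Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal clustering groups units by their counterfactual regression functions. Existing guarantees for hierarchical and density-based methods require these functions to be estimated accurately. We determine when this is necessary. Suppose the regression functions have spread $\Delta$ and $M$ degrees of freedom, the subgroups belong to a class of complexity $V\le M$, and outcomes are observed for $n$ out of $N\gg M$ units. For any compact family of cluster configurations, consistent clustering is possible if and only if
$$n\Delta^2\gg V^{1/m_1}M^{1-1/m_1}+M^{1-1/m_2}.$$
Here $m_1$ is the polynomial degree needed to separate the clusters and $m_2$ is the order of moments needed to identify them. An infinite degree means that the condition must hold for every finite one. Regression, by comparison, needs $n\Delta^2\gg M$. When consistency is out of reach, we find the exact limit of the minimax misclustering error for a given configuration. For two clusters it is half the smallest hinge loss of a polynomial whose degree is set by the sample size. In particular, separated clusters of arbitrary unknown shape can be recovered even when the whole point cloud is polynomially smaller than the nonparametric regression rate.

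## 1 Introduction

### 1.1 Subgroups and Regression Functions

A treatment seldom acts in the same way on everyone, and investigators want to know which groups of units respond alike. The usual route is to estimate conditional treatment effects first. This is a hard problem, whose minimax rates deteriorate quickly with the number of covariates [12, 17].

A subgroup can be much simpler than a regression surface. Membership may follow a short decision rule while the response within each group depends on every covariate. For groups defined by a threshold on the effect, much is known. Bonvini et al. [4] give minimax rates for level sets of the effect. Policy learning attains rates governed by the class of decision rules [2, 15], and good allocations can be built from poor estimates [5]. These results concern targets cut out by a linear inequality in the effect.

### 1.2 The Cost of Causal Clustering

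Causal clustering [13] instead looks for clusters in the vector $\mu(X)$ of counterfactual regression functions. Kim, Kim, Wasserman and Kennedy [14] introduced hierarchical and density-based versions in order to find clusters of general shape. Their bounds add the error of an estimate $\widehat\mu$ to the usual clustering error, and they ask for methods that avoid its slow rate. The available bias-corrected methods concern $k$-means objectives and still need $\widehat\mu$ to converge at a polynomial rate [13, 19]. Ohnishi and Li [19] explicitly leave hierarchical and level-set targets aside.

In this work we determine the cost of recovering the subgroups. It depends on the algebraic shape of the clusters, as the table illustrates. The last column is for $s$-smooth regression functions of $d$ covariates, with $V$ bounded.

| Clusters | $n\Delta^2$ must dominate | Threshold for $\Delta$ |
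|---|---|---|
| Tight and far apart | $V$ | $n^{-1/2}$ |
| A disc inside a ring | $\sqrt{VM}$ | $n^{-2s/(4s+d)}$ |
| Interlocked, of degree $m$ | $V^{1/m}M^{1-1/m}$ | $n^{-s/(2s+d-d/m)}$ |
| Touching along a non-algebraic boundary | $V^{1/j}M^{1-1/j}$ for all $j$ | $n^{-s/(2s+d)+o(1)}$ |

Only the last row pays the regression rate $n^{-s/(2s+d)}$. Theorem 3.2 gives the exact limiting error at intermediate sample sizes. Theorem 4.1 gives the threshold for consistency when the shapes are unknown. Theorem 4.3 gives the rate of convergence for separated clusters.

The proofs build on several known ideas.

- The exponent $s/(2s+1-1/m)$ and lower bounds by moment matching appear in the work of Lepski et al. [16] on $L_m$ norms. The case $m=2$ is the rate of signal detection [11].
- Our moment estimators are related to higher-order influence functions [20] and to estimators for populations of parameters [22].
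- Our divisive algorithm uses the refinement argument of weak regularity [7] and multicalibration [9]. Calibration of higher moments of a conditional mean was studied by Ahdritz et al. [1], who observe several labels per unit. We observe at most one outcome per unit.
- Duality between moment matching and polynomial approximation also governs statistical query complexity [6].

To our knowledge, the characterization of subgroup recovery by these degrees, and the exact limiting error, are new.

## 2 Framework

We work in the inductive setting of [3, 14]. There are $N$ units to be clustered. We condition on their observed covariates $x_1,\dots,x_N\in\mathcal X$, so no assumption is made on a covariate density. For a uniformly random subset of $n\le N$ units we also observe a treatment $A\in\{1,\dots,q\}$ and an outcome $Y\in[-1,1]$, independently across units. The case $N=n$ is ordinary clustering of a sample.

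Under consistency, no unmeasured confounding and positivity,
$$\mu_a(x)=\mathbb E(Y^a\mid X=x)=\mathbb E(Y\mid X=x,A=a).$$
Write $\mu=(\mu_1,\dots,\mu_q)$ and $\pi_a(x)=\mathbb P(A=a\mid X=x)$. We take the outcome to be centered, so that $\Delta$ below measures the spread of the point cloud.

**Assumption A1 (regression).** For a known $\Delta\in(0,1/5]$, the points $\theta_u=\mu(x_u)/\Delta$ lie in $\Omega=[-1,1]^q$. In addition, one of the following holds.

(i) $\mathcal X=\{1,\dots,M\}$.

(ii) $\mathcal X=[0,1]^d$, each $\mu_a$ lies in a fixed Hölder ball of order $s>0$, and $M=\Delta^{-d/s}$.

We call $\lambda=n\Delta^2$ the effective sample size. In both cases, estimating $\mu$ with error $o(\Delta)$ requires $\lambda/M\to\infty$ in the worst case [23, Chapter 2].

**Assumption A2 (propensity).** We are given fixed functions $\widehat\pi_a\ge\underline\pi$, with $0<\underline\pi\le1/q$, such that $\max_a\|\pi_a/\widehat\pi_a-1\|_\infty\le\gamma_n$, where $\gamma_n\to0$.

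No rate is imposed on $\gamma_n$, and $\widehat\pi$ may come from a separate sample. Our lower bounds hold already in randomized experiments.

**Assumption A3 (subgroups).** The target labeling $\ell:\mathcal X\to[k]$ belongs to a known class $\mathcal H$. For every $\epsilon\in(0,1]$, this class has an $\epsilon$-net of size at most $(e/\epsilon)^V$ in normalized Hamming distance on the $N$ units.

This holds if $\#\mathcal H\le e^V$. It also holds with $V$ of order $kv$ if the subgroups come from a class of VC dimension $v$ [8]. We assume $1\le V\le M\le N$ and set
$$T_m(V)=V^{1/m}M^{1-1/m}.$$
As $m$ grows, $T_m(V)$ increases from $V$ to $M$.

**Definition 2.1 (Configuration).** A configuration is a tuple $\mathbf P=(P_1,\dots,P_k)$ of nonnegative measures on $\Omega$ with total mass one. The distance $\|\mathbf P-\mathbf P'\|$ is the sum of the bounded Lipschitz distances between components. The empirical configuration $\mathbf P^\ell$ has components $N^{-1}\sum_{u:\ell(x_u)=i}\delta_{\theta_u}$.

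A law on $\Omega$ together with any clustering of it gives a configuration, by restriction to the clusters. Examples are a cut of a dendrogram, or the components of a level set with one extra label for the background. With i.i.d. covariates, $\mathbf P^\ell$ converges to the population configuration.

Let $\operatorname{err}(\widehat\ell,\ell)$ be the fraction of misclustered units, minimized over permutations of the labels. For a set $\mathcal Q$ of configurations, define
$$R_n(\mathcal Q,\eta)=\sup_{x_1,\dots,x_N,\ \mathcal H,\ \widehat\pi}\ \ \inf_{\widehat\ell}\ \sup\ \mathbb E\operatorname{err}(\widehat\ell,\ell).$$
The inner supremum is over all laws and targets satisfying A1–A3 for which $\mathbf P^\ell$ is within $\eta$ of $\mathcal Q$. Procedures may be randomized. We put
$$R(\mathcal Q)=\lim_{\eta\downarrow0}\limsup_{n\to\infty}R_n(\mathcal Q,\eta).$$
The quantities $N,\Delta,M,V$ may depend on $n$, and the other parameters are fixed. Except in Theorem 4.3 and the finite-sample lemmas, we assume
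$$M\to\infty,\qquad N/M\to\infty.\tag{1}$$
Theorem 4.3 shows that the second condition cannot be dropped.

**Notation.** We write $|\rho|$ for the mass of a measure and $|z|$ for the Euclidean norm of a vector. The vector of all monomials of degree at most $m$ on $\Omega$ is $\Phi_m$, and its length is $J$. We write $\rho\sim_m\rho'$ if $\int\Phi_m\,d\rho=\int\Phi_m\,d\rho'$. For a set $D$ of units, $w(D)=\#D/N$, and $b(D)$ is the average of $\Phi_m(\theta_u)$ over $D$. Constants $c,C$ may change between lines and do not depend on $n,N,\Delta,M,V$.

## 3 Hierarchical Causal Clustering

We first measure how much of a configuration is ambiguous to an observer who sees only moments of order at most $m$.

**Definition 3.1 (Overlap).** Consider decompositions $P_i=\sum_{S\ni i}P_{i,S}$ into nonnegative measures, indexed by nonempty sets $S\subset[k]$, such that $P_{i,S}\sim_mP_{j,S}$ for all $i,j\in S$. Let $w_S$ be the common mass of these measures. The overlap of order $m$ is
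$$e_m(\mathbf P)=\max\sum_S(\#S-1)\,w_S .$$

The maximum is attained by weak compactness, and it is nonincreasing in $m$. It is positive exactly when there are $i\ne j$ and nonzero measures $\rho_i\le P_i$, $\rho_j\le P_j$ with $\rho_i\sim_m\rho_j$.

**Proposition 3.1.**

(a) For $k=2$,
$$e_m(\mathbf P)=\frac12\inf_{\deg Q\le m}\Big\{\int(1-Q)_+\,dP_1+\int(1+Q)_+\,dP_2\Big\}.$$

(b) Suppose the $P_i$ have Lebesgue densities and $m\ge1$. Then $e_m(\mathbf P)=0$ if and only if, for every two nonzero components $P_i,P_j$, some nonzero polynomial of degree at most $m$ is nonnegative $P_i$-a.e. and nonpositive $P_j$-a.e.

All proofs are in the Appendix.

We now build a divisive hierarchy. It uses estimates $\widehat b(D)$ of the moment vectors $b(D)$, constructed in Lemma B.1 and tuned in Lemma B.2. These estimates average products of outcomes of distinct nearby units. They can be accurate even when no individual $\theta_u$ can be estimated. For a labeling $\ell$, let $D_i$ be the set of units of $D$ with label $i$.

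**Algorithm 1** (degree $m$, tolerance $\delta$).

1. Take a $\delta$-net $\mathcal H_0$ of $\mathcal H$ as in A3. Start from the partition $\mathcal D$ with one cell.
2. Find $\ell\in\mathcal H_0$ maximizing $\sum_{D\in\mathcal D}\sum_iw(D_i)\,|\widehat b(D_i)-\widehat b(D)|$.
3. If the maximum is at most $2\delta$, or $\lceil J/\delta^2\rceil$ refinements have been made, return $\mathcal D$. Otherwise split every cell according to $\ell$ and go to step 2.

The number of leaves is bounded in terms of $\delta,m,k,q$ alone. We assess a partition by its impurity,
$$\operatorname{imp}(\mathcal D,\ell)=1-\sum_{D\in\mathcal D}\max_iw(D_i).$$
This is the error of the best way of merging its cells into the target clusters.

**Theorem 3.2.** Let $\mathbf P$ be any configuration.

(a) Let $m\ge1$, $\lambda/T_m(V)\to\infty$ and $\epsilon>0$. For all sufficiently small $\delta,\eta$ and all large $n$, with probability at least $1-\delta$, Algorithm 1 satisfies
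$$\operatorname{imp}(\mathcal D,\ell)\le e_m(\mathbf P)+\epsilon$$
for every $\ell\in\mathcal H$ with $\|\mathbf P^\ell-\mathbf P\|\le\eta$.

(b) Let $m\ge0$, $V\to\infty$ and $\lambda/T_{m+1}(V)\to0$. There are covariates and classes $\mathcal H$ for which the following holds for every $\eta>0$. Any procedure returning $o(V)$ cells has worst-case expected impurity at least $e_m(\mathbf P)-o(1)$, even if it knows $\mathbf P$.

(c) Let $m\ge1$, $V\to\infty$ and $T_m(V)\ll\lambda\ll T_{m+1}(V)$. Then
$$R(\{\mathbf P\})=e_m(\mathbf P).$$

The minimax error is therefore a staircase in the sample size, with steps at $T_1(V),T_2(V),\dots$ and explicit heights. Algorithm 1 uses neither $\mathbf P$ nor a linkage, and the event in (a) does not depend on the target. One hierarchy thus serves all clustering criteria whose subgroups lie in $\mathcal H$.

If $V\asymp M$, part (b) with $m=0$ shows that nothing can be gained when $\lambda\ll M$. Some restriction on the subgroups is therefore needed to go below the regression rate.

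## 4 Density-based Causal Clustering

Density-based clusters are defined by the unknown law of $\mu(X)$. A procedure must then also decide which pure cells belong together.

**Definition 4.1 (Clustering Model).** A clustering model is a nonempty compact set $\mathcal Q$ of configurations with two properties. In each member, the components are mutually singular and at least two are nonzero. Two members with the same sum $\sum_iP_i$ differ only by a permutation of labels.

These properties say that a label is a function of the point and that the clustering is a function of the law. Components may vanish, so the number of clusters need not be known.

**Definition 4.2 (Degrees).** Let $e_m(\mathcal Q)=\sup_{\mathbf P\in\mathcal Q}e_m(\mathbf P)$. Consider also $\mathbf P,\mathbf P'\in\mathcal Q$ and arrays of nonnegative measures with
$$P_i=\sum_jP_{ij},\qquad P'_j=\sum_iP'_{ij},\qquad P_{ij}\sim_mP'_{ij}.\tag{2}$$
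The *mismatch* of such an array is $1-\max_\sigma\sum_i|P_{i\sigma(i)}|$, where $\sigma$ ranges over permutations. Let $f_m(\mathcal Q)$ be the largest mismatch. The separation degree and the identification degree are
$$m_1=\inf\{m:e_m(\mathcal Q)=0\},\qquad m_2=\inf\{m:f_m(\mathcal Q)=0\}.$$

**Theorem 4.1.** For every clustering model, $1\le m_1\le m_2\le\infty$. Moreover, $R(\mathcal Q)=0$ if and only if
$$\frac{\lambda}{T_j(V)}\to\infty\ \text{ for every integer }1\le j\le m_1,
\qquad
\frac{\lambda}{T_j(1)}\to\infty\ \text{ for every integer }1\le j\le m_2 .$$
For finite degrees, this condition is
$$n\Delta^2\gg V^{1/m_1}M^{1-1/m_1}+M^{1-1/m_2}.$$

The first term is the cost of finding pure cells, and the second is the cost of assembling them.

A standard model for clusters of arbitrary shape is the following. Fix $g,\kappa>0$, and let $\mathcal Q_{g,\kappa}$ consist of the configurations with at least two nonzero components such that:

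- the supports $C_i$ of the nonzero components are connected and at mutual distance at least $g$;
- $P_i(\overline{\mathbb B(z,t)})\ge\kappa t^q$ for all $z\in C_i$ and $0<t\le1$.

We take $g,\kappa$ small enough that this set is nonempty.

**Corollary 4.2.** The set $\mathcal Q_{g,\kappa}$ is a clustering model with $m_2<\infty$. Hence, under A1(ii) with $N=n$ and $V$ bounded, there is $c>0$ such that $R(\mathcal Q_{g,\kappa})=0$ whenever $\Delta\to0$ and
$$\Delta\ge n^{-s/(2s+d)-c}.$$

When the cluster regions are given, we can also find the rate of convergence. As in [3, 14], a fraction $\nu$ of the units may be noise.

**Theorem 4.3.** Let $C_1,\dots,C_k\subset\Omega$ be known, nonempty, disjoint compact sets. Let $m$ be the least degree such that every two of them are strictly separated by a polynomial of degree at most $m$, and suppose $m\ge2$. Assume that $\#\mathcal H\le e^V$ and that $\theta_u\in C_{\ell(x_u)}$ for all but a fraction $\nu$ of the units. For large $n$, a procedure that does not know $\nu$ satisfies
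$$\mathbb E\operatorname{err}(\widehat\ell,\ell)\le C\min\Big\{1,\ \nu+\frac{V^{1/m}M^{1-1/m}}{n\Delta^2}+\frac MN\Big\}.$$
For $\nu=0$ and $V$ larger than a constant, the minimax risk, taken over the worst covariates and class $\mathcal H$, is of this order.

For $m=1$ the same procedure gives the upper bound $C(\nu+V/\lambda)$, the familiar rate for classification with bounded noise [18].

## 5 Examples

The next proposition computes the degrees behind the table in Section 1.

**Proposition 5.1.** Let $\mathcal Q$ be a clustering model.

(a) Suppose that in every member, each point is strictly closer to all points of its own cluster than to any point of another. Then $m_1=1$.

(b) If all clusters have diameter at most $r_0$ and mutual distance at least $g>\sqrt2\,r_0$, then $m_1=m_2=1$.

(c) Let $\mathcal Q$ consist of the uniform laws on a disc $\{|z-z_0|\le t\}$ and a ring $\{2t\le|z-z_0|\le3t\}$ contained in $[-1,1]^2$, with $z_0$ and $t\ge t_0>0$ unknown. Then $m_1=m_2=2$.

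(d) Let $\mathsf T_m$ be the Chebyshev polynomial of degree $m\ge1$. Let $\mathcal Q$ consist of the uniform law on the two connected clusters
$$\{z\in[-1,1]^2:\pm(z_2-\mathsf T_m(z_1)/2)\ge1/4\}.$$
Then $m_1=m_2=m$.

(e) Suppose some member has Lebesgue densities, and the intersection of the supports of two of its components lies in no algebraic hypersurface. Then $m_1=m_2=\infty$.

The condition in (a) is strict separation, the noiseless case of the good-neighborhood property of [3, 14]. Under it, pure subgroups can be found as soon as $\lambda\gg V$.

In (c), the disc has mass $1/6$ and the same mean as the ring, so $e_0=e_1=1/6$ and $e_2=0$. If $V\to\infty$ and $\lambda\ll\sqrt{VM}$, no method improves on putting all units in one cluster. If $\lambda\gg\sqrt{VM}$, the error vanishes.

Part (e) covers a level-set cluster that meets its background along a non-algebraic contour. There the regression error is the true cost, up to a subpolynomial factor.

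## 6 Discussion

Once the subgroups are simpler than the regression surface, the cost of causal clustering is set by two degrees. The flexibility of hierarchical and density-based methods has a statistical price, which rises with the degree of the shapes. For separated clusters it stays below the price of regression.

The upper bounds use outcomes only through nearly unbiased pseudo-outcomes. In a randomized experiment they therefore apply equally to the contrasts $\mu_a-\mu_1$, with A1 imposed on the contrasts and no smoothness required of the baseline.

Several questions remain. Our procedures search over a net of $\mathcal H$ and are not designed to be computationally efficient. They take $\Delta$ and the smoothness class as known. We also do not determine the limiting error in the critical windows $\lambda\asymp T_m(V)$.

# Appendix

## A Standard Results

Besides the inequalities of Bernstein and Hoeffding, we use four facts.

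**(F1)** The expectation of a convex function of a sample sum is no larger under sampling without replacement than under sampling with replacement. In particular, Hoeffding's inequality holds without replacement [10, Theorem 4].

**(F2)** For probability measures $P,Q$ and an event $E$,
$$P(E)\log\frac1{Q(E)}\le \mathrm{KL}(P\|Q)+\log2,\qquad P(E)+Q(E^c)\ge\tfrac12e^{-\mathrm{KL}(P\|Q)}.$$
The first bound follows from data processing. For the second, see [23, Lemma 2.6].

**(F3)** For a continuous function that is affine in each of two arguments ranging over convex sets, one of them compact, the supremum and infimum may be exchanged [21].

**(F4)** Nonnegative measures on $\Omega$ of mass at most one form a weakly compact set, and each is determined by its moments.

## B Proofs

We begin with the moment estimator used in all the upper bounds.

**Lemma B.1.** Fix $m\ge1$ and $\epsilon\in(0,1)$. There is $C$ such that the following holds for large $n$. If $t\ge1$ and a fixed set $D$ of units satisfies
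$$\#D\ge CM,\qquad w(D)\lambda\ge C\big(t+t^{1/m}M^{1-1/m}\big),$$
then there is an estimator $\widehat b(D)\in[-1,1]^J$ with $\mathbb P(|\widehat b(D)-b(D)|>\epsilon)\le e^{-t}$. For $m=1$ the first condition is not needed.

*Proof.* Put $\delta=\epsilon/(6\sqrt J)$. We choose constants in the order $\kappa$ (small), $C_1$ (large), $C$ (large). The hypotheses imply $n\ge Ct$ and $\#D\ge C\max(M,t)$.

*Step 1: pseudo-outcomes.* Let $p=n/(2N)$. Draw $n'\sim\mathrm{Bin}(N,p)$ and, if $n'\le n$, retain a uniform subset of $n'$ observed units. Outside an event of probability at most $e^{-n/6}\le e^{-t}/2$, the retention indicators coincide with independent Bernoulli$(p)$ variables $\xi_u$. We argue with these variables. Set
$$Z_{u,a}=\frac{\xi_u\,\mathbb 1\{A_u=a\}\,Y_u}{p\,\Delta\,\widehat\pi_a(x_u)}.$$
The vectors $Z_u$ are independent. For large $n$ their means $\widetilde\theta_u$ satisfy $|\widetilde\theta_{u,a}-\theta_{u,a}|\le\kappa\le1$. Also
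$$\mathbb E|Z_{u,a}Z_{u,a'}|\le\tau:=(\underline\pi^2p\Delta^2)^{-1}.$$
For $m=1$, Bernstein's inequality for the average of $Z_u$ over $D$ finishes the proof.

*Step 2: batches.* By A1 we can partition $\mathcal X$ into at most $C_\kappa M$ regions, on each of which every $\mu_a/\Delta$ is within $\kappa$ of a known linear space of fixed dimension $r$. In case (i) use points and constants. In case (ii) use cubes of side $c(\kappa\Delta)^{1/s}$ and Taylor polynomials.

Let $G_0=\lceil C_1\max(M,t)\rceil$ and $h=\lfloor\#D/G_0\rfloor$. Within each region, divide the units of $D$ into batches of size $h$. At most $C_\kappa Mh\le\delta\,\#D$ units are left over, so there are $G\ge G_0/2$ batches. By increasing $C$ we can make $h$ as large as we wish.

Fix a batch. Let $H$ be the $h\times h$ orthogonal projection onto the local linear space evaluated at its units, and put $\Lambda=\sqrt{r/\delta}$. Call $u$ *good* if $H_{uu}\le\Lambda^2/h$. Since $\operatorname{tr}H\le r$, at most a fraction $\delta$ of the batch is not good. For good $u$,
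$$\sum_vH_{uv}^2\le\frac{\Lambda^2}h,\qquad\sum_v|H_{uv}|\le\Lambda,\qquad\Big|\sum_vH_{uv}\widetilde\theta_{v,a}-\theta_{u,a}\Big|\le3\kappa\Lambda.\tag{3}$$
The last bound holds because $H$ reproduces the local approximation.

*Step 3: one batch.* For a monomial $z_{a_1}\cdots z_{a_j}$ with $1\le j\le m$, define
$$U=\frac1h\sum_{u\text{ good}}U_u,\qquad U_u=\sum_{v_1,\dots,v_j\text{ distinct}}\ \prod_{l=1}^jH_{uv_l}Z_{v_l,a_l},$$
where the indices range over the batch. The mean of $U_u$ differs from $\prod_l\sum_vH_{uv}\widetilde\theta_{v,a_l}$ only by terms with a repeated index. By (3), these total at most $\binom j2(2\Lambda)^j/h$. Hence $\mathbb EU$ is within $\delta+C_\delta(\kappa+1/h)\le2\delta$ of the batch average of the monomial.

Next expand $\mathbb EU_u^2$ according to which positions of the two index tuples coincide. There are boundedly many patterns. Summing over a shared index contributes at most $\tau\Lambda^2/h$, and summing over an unshared index contributes at most $2\Lambda$. By Jensen's inequality,
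$$\mathbb EU^2\le\sigma^2:=C_\delta\{1+(\tau/h)^m\},\qquad\text{where}\quad\frac\tau h\le\frac{4G_0}{\underline\pi^2\,w(D)\lambda}.$$

*Step 4: averaging.* Clip each $U$ to $[-\sigma^2/\delta,\sigma^2/\delta]$, which changes its mean by at most $\delta$, and average over batches. The batches are independent. By Bernstein's inequality, the average deviates from its mean by more than $\delta$ with probability at most $2\exp\{-G\delta^2/(4\sigma^2)\}$. Moreover,
$$\frac G{\sigma^2}\ge c_\delta\min\Big\{G_0,\frac{(w(D)\lambda)^m}{G_0^{m-1}}\Big\}\ge c_\delta\min\Big\{C_1,\frac{C^m}{(2C_1)^{m-1}}\Big\}\,t .$$
For $C_1$ and then $C$ large, the deviation probability is at most $e^{-t}/(2J)$. The leftover units change the target average by at most $2\delta$. Each coordinate is therefore estimated to within $6\delta$. A union bound and projection onto $[-1,1]^J$ complete the proof. ∎

### Proof of Proposition 3.1

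(a) For $\rho_1\le P_1$ and $\rho_2\le P_2$, consider
$$\inf_{\deg Q\le m}\tfrac12\Big\{\int(1-Q)\,d\rho_1+\int(1+Q)\,d\rho_2\Big\}.$$
It equals $|\rho_1|$ if $\rho_1\sim_m\rho_2$, and $-\infty$ otherwise. Its maximum over $(\rho_1,\rho_2)$ is thus $e_m(\mathbf P)$. Exchanging the maximum and the infimum by (F3) gives the formula.

(b) A nonzero polynomial vanishes only on a Lebesgue null set. A separating polynomial therefore has positive integral against every nonzero $\rho_i\le P_i$ and negative integral against every nonzero $\rho_j\le P_j$. This gives $e_m=0$.

Conversely, let $e_m=0$. For each nonzero $P_i$, consider the vectors of nonconstant moments, up to order $m$, of the measures $\rho/|\rho|$ with $0\ne\rho\le P_i$. These sets are convex and pairwise disjoint. A separating hyperplane gives a nonconstant $Q$ with $\int Q\,d\rho\ge0$ for all $\rho\le P_i$ and $\int Q\,d\rho\le0$ for all $\rho\le P_j$. The almost everywhere inequalities follow. ∎

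### Proof of Theorem 3.2

The upper bounds rest on two lemmas.

**Lemma B.2.** Fix $m\ge1$ and $\delta\in(0,1)$, and let $\lambda/T_m(V)\to\infty$. For large $n$, with probability at least $1-\delta$, the output of Algorithm 1 satisfies
$$\sum_{D\in\mathcal D}\sum_iw(D_i)\,|b(D_i)-\widehat b(D)|\le7\sqrt J\,\delta\qquad\text{for all }\ell\in\mathcal H.\tag{4}$$

*Proof.* Let $K_0=\lceil J/\delta^2\rceil$. Every set the algorithm may inspect is an intersection of at most $K_0+1$ label classes from $\mathcal H_0$. These sets form a fixed family of size at most $e^{C'V}$. Every partition inspected has at most $k^{K_0+1}$ cells.

Put $\widehat b(D)=0$ if $w(D)<\delta/(4\sqrt J\,k^{K_0+1})$. For the other sets use Lemma B.1 with accuracy $\delta/4$ and $t=C'V+\log(1/\delta)$. Its hypotheses hold by (1) and $V\le M$. With probability at least $1-\delta$, every inspected partition then satisfies
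$$\sum_Dw(D)|\widehat b(D)-b(D)|\le\delta/2.$$

On this event, a refinement occurs only if $\sum w(D_i)|b(D_i)-b(D)|>\delta$. It raises the energy $\sum_Dw(D)|b(D)|^2$ by
$$\sum_{D,i}w(D_i)|b(D_i)-b(D)|^2>\delta^2 .$$
The energy lies in $[0,J]$, so fewer than $K_0$ refinements occur. At termination, the left side of (4) is therefore at most $3\delta$ for all $\ell\in\mathcal H_0$.

That left side equals
$$\sum_{D,i}\Big|\frac1N\sum_{u\in D_i}\{\Phi_m(\theta_u)-\widehat b(D)\}\Big|.$$
Changing one label changes it by at most $4\sqrt J/N$. The net property now gives (4). ∎

**Lemma B.3.** Let $\mathcal Q$ be a compact set of configurations and $\epsilon>0$. There is $\zeta>0$ with the following property. Let $(\rho_{D,i})$ be any finite array of nonnegative measures with total mass one, and let $c_D$ be vectors. Suppose that $(\sum_D\rho_{D,i})_i$ is within $\zeta$ of $\mathcal Q$ and that
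$$\sum_{D,i}\Big|\int(\Phi_m-c_D)\,d\rho_{D,i}\Big|\le\zeta .$$
Then $1-\sum_D\max_i|\rho_{D,i}|\le\sup_{\mathbf P\in\mathcal Q}e_m(\mathbf P)+\epsilon$.

*Proof.* For nonempty $S$, let $w_{D,S}$ be the length of the set of $v>0$ for which $\{i:|\rho_{D,i}|>v\}=S$. Then
$$\sum_{S\ni i}w_{D,S}=|\rho_{D,i}|,\qquad\sum_Sw_{D,S}=\max_i|\rho_{D,i}|.$$
For $i\in S$ put $P_{i,S}=\sum_D(w_{D,S}/|\rho_{D,i}|)\,\rho_{D,i}$, with $0/0=0$. These measures decompose $(\sum_D\rho_{D,i})_i$. For fixed $S$ they have the common mass $w_S=\sum_Dw_{D,S}$, and their moment vectors are all within $\zeta$ of $\sum_Dw_{D,S}c_D$. Also
$$1-\sum_D\max_i|\rho_{D,i}|=\sum_S(\#S-1)w_S .$$
Suppose the lemma failed along a sequence $\zeta\to0$. By (F4), a subsequence of the finitely many measures $P_{i,S}$ would converge to an admissible decomposition of a member of $\mathcal Q$. Its value would exceed $\sup_{\mathcal Q}e_m$, a contradiction. ∎

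We turn to the lower bounds. In both cases of A1 there are $M_0$ covariate values, called *sites*, at which $\mu/\Delta$ can take arbitrary values in $\Omega$, with $cM\le M_0\le M$ for large $M$. In case (ii), take a grid of spacing $C\Delta^{1/s}$ and place disjoint smooth bumps of height at most $\Delta$ at its points.

We use $\pi_a=\widehat\pi_a=1/q$ and outcomes in $\{-1,1\}$. All divergences are computed conditionally on the observed subset and the treatments, and then averaged. The law of these variables is the same under every hypothesis.

**Lemma B.4.** Let a site contain $j$ units, and let its value $\theta$ be drawn from one of two probability measures $\rho\sim_m\rho'$, where $m\ge0$. The divergence between the two laws of its observed outcomes is zero if $j\le m$. In general it is at most
$$C(\lambda j/N)^{m+1}e^{C\lambda j/N}.$$

*Proof.* Suppose $O$ units of the site are observed. Let $\bar\theta$ be the mean of $\rho'$, and take as reference the outcome law with $\theta=\bar\theta$. The likelihood ratio of $\theta$ is
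$$\prod_u\{1+(\theta-\bar\theta)_{A_u}z_u\},\qquad z_u=\frac{\Delta Y_u}{1+\Delta\bar\theta_{A_u}Y_u}.$$
Under the reference law the $z_u$ are independent and centered, with variance at most $2\Delta^2$. Let $L$ and $L'$ be the averages of this ratio under $\rho$ and $\rho'$.

Each factor has the form $1+x$ with $|x|\le2.5\Delta\le1/2$. Jensen's inequality and $\log(1+x)\ge x-x^2$ give $L'\ge e^{-7\Delta^2O}$. Moment matching gives
$$L-L'=\sum_{\#E>m}c_E\prod_{u\in E}z_u,\qquad|c_E|\le2\cdot2^{\#E}.$$
This vanishes if $O\le m$. In general, orthogonality shows that the $\chi^2$ divergence, and hence the Kullback–Leibler divergence, is at most
$$4e^{7\Delta^2O}\sum_{i>m}\binom Oi(8\Delta^2)^i\le4\binom O{m+1}(8\Delta^2)^{m+1}y^O,\qquad y=e^{15\Delta^2}.$$
The right side is convex in $O$, so by (F1) we may take $O\sim\mathrm{Bin}(n,j/N)$. Then
$$\mathbb E\binom O{m+1}y^O\le(ynj/N)^{m+1}e^{(y-1)nj/N}.$$
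Since $y-1\le C\Delta^2$, the claim follows. ∎

*The block construction.* Let $V$ be large. Choose integers $V'\asymp V$ and $M'$ such that
$$V'M'\asymp M,\qquad k^{2^kV'}\le e^V,\qquad 2^kV'M'\le M_0/2 .$$
A *type* is a nonempty set $S\subset[k]$, together with an integer $j_S\ge1$ and probability measures $\rho_{i,S}$, $i\in S$, whose moments agree up to order $m$.

Each type in use receives $V'$ blocks of $M'$ sites, with $j_S$ units at each site. Any remaining units occupy one further site, with a fixed label and value. Let $\mathcal H$ consist of the labelings that give each block of type $S$ a single label from $S$. Then $\#\mathcal H\le e^V$.

The prior draws the block labels independently and uniformly. It then draws the site values independently, from $\rho_{i,S}$ in a block of type $S$ with label $i$. Let $I$ be the sum of the bounds of Lemma B.4 over all sites whose type has $\#S\ge2$.

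**Lemma B.5.** Let a procedure return at most $K$ cells, where $K\log k\le\epsilon^2V'$. Under the prior, with probability at least $1-2^k(I+1)/(\epsilon^2V')$, every assignment of labels to the cells is wrong on at least a fraction $1-1/\#S-\epsilon$ of the units of each type $S$.

*Proof.* Given the labels, sites are independent. The divergence between the data laws under any two labelings is therefore at most $I$. By convexity, so is the mutual information between labels and data.

Suppose first that the labels are independent of the data. Fix the partition, an assignment and a type $S$. The fraction labeled correctly is an average of $V'$ independent variables in $[0,1]$, each with mean at most $1/\#S$. By Hoeffding's inequality, the probability that some assignment exceeds $1/\#S+\epsilon$ is at most $k^Ke^{-2\epsilon^2V'}\le e^{-\epsilon^2V'}$.

By (F2), this event has probability at most $(I+1)/(\epsilon^2V')$ under the true joint law. A union bound over types finishes the proof. ∎

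*Proof of Theorem 3.2(a).* Apply Lemma B.3 with $\mathcal Q=\{\mathbf P\}$, $\rho_{D,i}=N^{-1}\sum_{u\in D_i}\delta_{\theta_u}$ and $c_D=\widehat b(D)$. By (4), its hypotheses hold once $\eta\le\zeta$ and $7\sqrt J\delta\le\zeta$. ∎

*Proof of Theorem 3.2(b).* Take an optimal decomposition in Definition 3.1. Use the types with $w_S>0$, with
$$\rho_{i,S}=P_{i,S}/w_S,\qquad j_S=\lfloor N\,\#S\,w_S/(V'M')\rfloor .$$
Only $O(M)=o(N)$ units remain. The integral of a continuous function against a component of $\mathbf P^\ell$ is, up to $o(1)$, a sum of independent block contributions of size $O(1/V')$. Its mean tends to the corresponding integral for $\mathbf P$. Hence $\mathbf P^\ell\to\mathbf P$ in probability, and the prior gives the model probability tending to one.

Since $\lambda/M\to0$,
$$I\le CM(\lambda/M)^{m+1}=CV\{\lambda/T_{m+1}(V)\}^{m+1}=o(V).$$
By Lemma B.5, for every $\epsilon>0$ and with probability tending to one, the impurity is at least
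$$\sum_S\#S\,w_S\,(1-1/\#S-\epsilon)-o(1)=e_m(\mathbf P)-\epsilon-o(1).\qquad∎$$

*Proof of Theorem 3.2(c).* The misclustering error is at least the impurity, so the lower bound follows from (b).

For the upper bound, run Algorithm 1 as in (a). Let $\mathcal W$ be the set of arrays $(\rho_{D,i})$ with $\sum_i|\rho_{D,i}|=w(D)$ that satisfy the hypotheses of Lemma B.3 for $\{\mathbf P\}$ and $c_D=\widehat b(D)$. This set is convex, compact and determined by the data. On the event (4) it contains the true array.

By Lemma B.3 and (F3), there are probability vectors $(a_{D,i})_{i\in[k]}$ such that
$$\min_{\mathcal W}\sum_{D,i}a_{D,i}|\rho_{D,i}|=\min_{\mathcal W}\sum_D\max_i|\rho_{D,i}|\ge1-e_m(\mathbf P)-\epsilon .$$
Give cell $D$ the label $i$ with probability $a_{D,i}$. The expected error is at most $e_m(\mathbf P)+\epsilon+\delta$. ∎

### Proof of Theorem 4.1

*The degrees.* Two components are nonzero, so $e_0>0$ and $m_1\ge1$.

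Suppose $e_j(\mathbf P)>0$. After renaming labels, there are nonzero $\rho_1\le P_1/2$ and $\rho_2\le P_2/2$ with $\rho_1\sim_j\rho_2$. In (2) take $\mathbf P'=\mathbf P$ and
$$P_{12}=P'_{21}=\rho_1,\qquad P_{21}=P'_{12}=\rho_2,$$
with all remaining mass on the diagonal. The first row has two nonzero entries, so $f_j(\mathcal Q)>0$. Hence $m_1\le m_2$.

Both $e_j(\mathcal Q)$ and $f_j(\mathcal Q)$ decrease to zero. To see this, take weak limits of near-maximizers as $j\to\infty$. By (F4), matched measures become equal in the limit. For $e_j$, mutual singularity then forces $w_S=0$ whenever $\#S\ge2$. For $f_j$, the two limiting configurations have the same sum, so they agree up to a permutation. Mutual singularity makes the array vanish off that permutation.

*Sufficiency.* Fix $\epsilon>0$ and choose an integer $1\le j'\le m_2$ with $f_{j'}(\mathcal Q)\le\epsilon$. By compactness there is $\zeta\in(0,\epsilon)$ with the following property. The mismatch is at most $2\epsilon$ whenever $\mathbf P,\mathbf P'$ in (2) are within $\zeta$ of $\mathcal Q$ and the moment vectors of order $j'$ of corresponding entries differ by at most $\zeta$. Then choose an integer $1\le j\le m_1$ with $e_j(\mathcal Q)\le\zeta/8$.

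Run Algorithm 1 with degree $j$ on a random half of the observations. By Lemmas B.2 and B.3, for small $\delta$ and $\eta\le\zeta/2$, its output has impurity at most $\zeta/4$ with probability at least $1-\epsilon$. The number of cells is bounded.

Let $\rho_D^*=N^{-1}\sum_{u\in D}\delta_{\theta_u}$. We use the other half to obtain estimates $\widehat I(D)$ such that, with probability at least $1-\epsilon$,
$$\sum_{D\in\mathcal D}\Big|\widehat I(D)-\int\Phi_{j'}\,d\rho_D^*\Big|\le\zeta/2.\tag{5}$$
The units outside the first half form a uniform subset $\mathsf U$ of size at least $N/2$. By (F1) and $N/V\to\infty$, the averages of $\mathbb 1_D\Phi_{j'}(\theta)$ over $\mathsf U$ and over all units differ by $o_{\mathbb P}(1)$, uniformly over the $e^{CV}$ possible cells. Given the first half, the second half is a uniform subset of $\mathsf U$. Apply Lemma B.1 within $\mathsf U$, with a large constant $t$, and estimate the contribution of cells of negligible weight by zero. This is possible because $\lambda/T_{j'}(1)\to\infty$, and it gives (5).

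Now choose labels $a(D)$ and measures $\rho_D$ of mass $w(D)$ such that
$$\sum_D\Big|\widehat I(D)-\int\Phi_{j'}\,d\rho_D\Big|\le\zeta/2,\qquad\Big(\sum_{a(D)=i}\rho_D\Big)_i\text{ is within }\zeta\text{ of }\mathcal Q.$$
Output the labels $a$, or arbitrary labels if no such choice exists.

On the events above, the majority labels $a^*$ with the measures $\rho_D^*$ are one such choice. Indeed, relabeling a fraction $\zeta/4$ of the units moves the configuration by at most $\zeta/2$. Summing $\rho_D^*$ and $\rho_D$ over the cells with a given pair $(a^*(D),a(D))$ produces two arrays to which the definition of $\zeta$ applies. Thus $\operatorname{err}(a,a^*)\le2\epsilon$, and the risk is at most $5\epsilon$.

*Necessity.* Suppose the condition fails. Since $m_1\le m_2$, along a subsequence one of two cases holds.

*Case 1: $V\to\infty$ and $\lambda\le C_0T_j(V)$ for some $j\le m_1$.* Some $\mathbf P\in\mathcal Q$ has $e_{j-1}(\mathbf P)>0$. For every small $w>0$ it has a decomposition of order $j-1$ with one two-element set $S$, of mass $w_S=w$, and otherwise only singletons. Use the construction in the proof of Theorem 3.2(b). Then
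$$I\le CM(w\lambda/M)^j\le CV(wC_0)^j.$$
Fix $w$ small enough. Lemma B.5 with $K=k$ and $\epsilon=1/4$ shows that the error is at least $w/2-o(1)$ with probability at least $1/2$.

*Case 2: $\lambda\le C_0T_j(1)$ for some $j\le m_2$.* Take arrays as in (2), of order $j-1$ and with mismatch $f>0$. Give each nonzero entry $(i,i')$ its own $\lfloor M_0/(2k^2)\rfloor$ sites, equally populated and carrying a fraction $|P_{ii'}|-o(1)$ of the units. Put the remaining units at a site with a fixed label and value.

Under the first hypothesis, the sites of entry $(i,i')$ have label $i$ and independent values from $P_{ii'}/|P_{ii'}|$. Under the second, they have label $i'$ and independent values from $P'_{ii'}/|P'_{ii'}|$. Let $\mathcal H$ consist of these two labelings.

Since $M\to\infty$, the empirical configurations converge in probability to $\mathbf P$ and $\mathbf P'$. The distance between the two labelings in the pseudometric $\operatorname{err}$ tends to $f$. By Lemma B.4, the divergence between the data laws is at most $CM(\lambda/M)^j\le C'$. By (F2), under one of the hypotheses the error is at least $f/2-o(1)$ with probability at least $e^{-C'}/4$.

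In both cases the lower bound is positive and does not depend on $\eta$. Hence $R(\mathcal Q)>0$. ∎

### Proof of Corollary 4.2

Every nonzero component has mass at least $\kappa$. From any sequence in $\mathcal Q_{g,\kappa}$ we can extract a subsequence with a fixed set of nonzero components, along which the measures converge weakly and their supports converge in Hausdorff distance. Connectedness, separation and the lower mass bound pass to the limit. The limiting sets are then the supports of the limiting measures. So $\mathcal Q_{g,\kappa}$ is compact. It is a clustering model because its clusters are the connected components of the support of $\sum_iP_i$.

Suppose $f_j>0$ for every $j$, with witnesses $\mathbf P^{(j)},\mathbf P'^{(j)}$. Along a subsequence these converge to configurations with the same sum, which are equal after relabeling. Let $C_i$ be the limiting supports. For large $j$, the $i$th components of both witnesses lie in the closed $g/3$-neighborhood of $C_i$.

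These neighborhoods are disjoint compact sets. By the Stone–Weierstrass theorem, polynomials of some fixed degree separate them strictly. All off-diagonal entries in (2) therefore vanish for large $j$, a contradiction.

Finally, for small $c$, the stated bound on $\Delta$ gives both $n\gg M$ and $n\Delta^2\gg M^{1-1/m_2}$. Theorem 4.1 applies. ∎

### Proof of Theorem 4.3

*Upper bound.* The compact convex sets $F_i=\operatorname{conv}\Phi_m(C_i)$ are disjoint. Let $g>0$ be their least mutual distance. Put
$$w_n=C\{T_m(V)/\lambda+M/N\}.$$
Consider the at most $k^2e^{2V}$ sets $D=\{\ell_1=i\}\cap\{\ell_2=j\}$ with $\ell_1,\ell_2\in\mathcal H$. For those with $w(D)\ge w_n$, apply Lemma B.1 with accuracy $\min(g/6,1/2)$ and $t=3Vw(D)/w_n$. Its hypotheses hold because
$$t+t^{1/m}M^{1-1/m}\le2(t/V)\,T_m(V)\qquad\text{for }t\ge V.$$

Define the score of $\ell_1$ as the largest weight of such a set $D\subset\{\ell_1=i\}$ for which $\operatorname{dist}(\widehat b(D),F_i)>g/3$. The score is zero if there is none. Let $\widehat\ell$ minimize the score.

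Fix $x\ge1$. With probability at least $1-k^2e^{2V-3Vx}\ge1-k^2e^{-x}$, all estimates with $w(D)\ge xw_n$ are accurate. Work on this event and put
$$w^*=\max(xw_n,\,12\sqrt J\,\nu/g).$$
If one of our sets satisfies $D\subset\{\ell=j\}$ and $w(D)>w^*$, then
$$\operatorname{dist}(\widehat b(D),F_j)\le g/6+2\sqrt J\,\nu/w(D)\le g/3 .$$
So the true labeling has score at most $w^*$.

If $\widehat\ell$ differed from $\ell$ on more than a fraction $k^2w^*$ of the units, some set $\{\widehat\ell=i\}\cap\{\ell=j\}$ with $i\ne j$ would have weight above $w^*$. Its estimate would be at distance at least $2g/3$ from $F_i$, so the score of $\widehat\ell$ would exceed $w^*$. This contradicts minimality. Integrating over $x$ gives the bound. For $m=1$, Lemma B.1 allows us to omit $M/N$ from $w_n$.

*Lower bound.* By the minimality of $m$, two of the sets $\operatorname{conv}\Phi_{m-1}(C_i)$ intersect. Hence there are probability measures on two different clusters whose moments agree up to order $m-1$. Use the block construction with this single type and $j$ units per site. Give the remaining site a label $i$ and a value in $C_i$.

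For $V$ large, Lemma B.5 with $K=k$ and $\epsilon=1/4$ gives risk at least $cjM/N$, provided $I$ is at most a sufficiently small multiple of $V$.

First take $j=1$. Then $I=0$ because $m\ge2$, so the risk is at least $cM/N$.

Next take $j=\lfloor c_1\min\{1,T_m(V)/\lambda\}\,N/M\rfloor$ with $c_1$ small. If $j\ge1$, then
$$I\le CM\{c_1T_m(V)/M\}^m=Cc_1^mV,$$
and the risk is at least $c\min\{1,T_m(V)/\lambda\}$. If $j=0$, the same conclusion follows from the bound $cM/N$. ∎

### Proof of Proposition 5.1

For independent vectors $z,z'$ with total variances $v,v'$,
$$\mathbb E|z-z'|^2=v+v'+|\mathbb Ez-\mathbb Ez'|^2.\tag{6}$$

(a) Suppose probability measures on two different clusters have equal means. Comparing distances within and between clusters, (6) gives $2v<v+v'$ and $2v'<v+v'$. This is impossible.

(b) Probability measures on one cluster have total variance at most $r_0^2/2$, and their means are at most $r_0$ apart. By (6), measures on different clusters have means at least $\sqrt{g^2-r_0^2}>r_0$ apart. So two nonzero entries of an array (2) of order one share a row if and only if they share a column. The mismatch is therefore zero.

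(c) The disc and ring have the same mean and are separated by a circle, so $m_1=2$. Moments of order at most two of the whole law determine $z_0$ and $t$. Thus (2) with $m=2$ forces $\mathbf P=\mathbf P'$, and the off-diagonal entries vanish because $e_2=0$.

(d) The polynomial $z_2-\mathsf T_m(z_1)/2$ separates the clusters. Each line $z_2=y$ with $|y|<1/4$ contains $m+1$ points lying alternately in the two clusters. A polynomial of degree below $m$ with weakly alternating signs at $m+1$ points of a line vanishes on that line. A separating polynomial of degree below $m$ would thus vanish on a strip, hence identically. By Proposition 3.1(b), $m_1=m$. Since $\mathcal Q$ has one member, $e_m=0$ implies $f_m=0$.

(e) A polynomial as in Proposition 3.1(b) vanishes on the intersection of the two supports. No nonzero polynomial does so, so $e_m>0$ for every $m$. ∎
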